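\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\lQ}{\underline{\lambda}_Q}
\newcommand{\dX}{d_{\mathcal X}}

\title{\textbf{A Short Proof of the Pruning Bound for Active Information
Acquisition under Unknown Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensing robot can plan an informative trajectory by growing a search tree and pruning nodes that are nearly dominated by their neighbours. For linear targets driven by arbitrary unknown inputs, Wakulicz, Kong and Sukkarieh bounded the resulting loss in state estimation under two continuity assumptions. Their argument, like its predecessor for the Kalman filter, rests on concavity of the multi-step covariance map and on a decay estimate for its derivative. In this paper we prove the bound, under the same assumptions and with smaller constants, by one completion of squares and a scalar induction. The proof also gives a finite bound when unknown inputs are present, in which case the eigenvalue in the denominator of the original bound is zero. A scalar example shows that the companion bound for input estimation is false as stated. We prove a replacement for it, in which the final node is selected by its input covariance.
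\end{abstract}

\section{Introduction}

In Active Information Acquisition (AIA), a mobile sensor is steered so as to reduce uncertainty about a target. For linear Gaussian models the error covariance does not depend on the measured values, so planning is a deterministic search over an exponentially large tree. Vitus et al.\ \cite{Vitus} introduced $\epsilon$-algebraic redundancy to prune such trees in sensor scheduling. Atanasov et al.\ \cite{Atanasov} extended it to mobile sensors as Reduced Value Iteration (RVI) and bounded the loss due to pruning. Wakulicz, Kong and Sukkarieh \cite{WKS} then treated targets subject to unknown inputs, using the filter of \cite{Gillijns}. Their main guarantee, \cite[Theorem~1]{WKS}, is the subject of this paper.

The proofs known to us follow one route. They establish that the multi-step covariance map is monotone and concave, compute its directional derivative, show that the derivative decays, and carry a sum of propagated matrix perturbations through the tree \cite[Appendix~C]{Atanasov}. The derivative method comes from \cite{Vitus} and is also used in \cite{Zhao}, \cite{Zhang}. In \cite{WKS}, the first three steps are stated as Lemmas~1--3 with their proofs omitted, and the fourth is quoted from \cite{Atanasov}.

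Here we use none of these results. Firstly, we freeze the filter gains at their values on the optimal trajectory, which bounds each covariance update by an affine map. Secondly, we measure covariances in multiples of the optimal covariance, so that the accumulated pruning error is a single number. Finally, the inequality $\log s\le s-1$ turns this number into a bound on the cost. This proves Theorem~\ref{thm:state}, which implies \cite[Theorem~1]{WKS}. The input bound \cite[Theorem~2]{WKS} cannot be recovered, because it is false (Section~\ref{sec:ex}). The same argument proves a substitute, Theorem~\ref{thm:input}, with different constants and a different choice of final node.

The ingredients have precedents. Domination of a Riccati map by fixed-gain updates is classical, see e.g.\ \cite{Sinopoli}, and under unknown inputs it expresses the minimum variance property of \cite{Kitanidis}, \cite{Gillijns}. Multiplicative comparison of covariances underlies the contraction theory of Riccati maps \cite{Bougerol}, \cite{Gaubert}. The idea of following a convex combination of surviving nodes near the optimal trajectory is from \cite{Atanasov}. Our contribution is to combine them so that the perturbation analysis is no longer needed.

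\section{Preliminaries and Problem Formulation}

\subsection{Filtering under unknown inputs}

The setting is that of \cite{WKS}. The sensor, the target and the measurements obey
\[
x_{k+1}=f(x_k,u_k),\qquad y_{k+1}=A_ky_k+G_kd_k+w_k,\qquad z_k=C_k(x_k)y_k+v_k .
\]
The sensor state lies in a metric space $(\mathcal X,\dX)$ and the control in a finite set $\mathcal U$. The target state is $y_k\in\mathbf R^{n_y}$ and the unknown input is $d_k\in\mathbf R^{n_d}$. The noises $w_k$ and $v_k$ have covariances $Q_k\succ0$ and $R_k(x_k)\succ0$.

Fix a time $k$, a sensor state $x$ at that time, and a previous error covariance $\Sigma\succeq0$. Abbreviate $A_{k-1}$, $G_{k-1}$, $Q_{k-1}$, $C_k(x)$, $R_k(x)$ to $A$, $G$, $Q$, $C$, $R$. The filter requires $F=CG$ to have full column rank. Its gains are given by
\begin{equation}\label{gains}
\begin{gathered}
P=A\Sigma A^\T+Q,\qquad \widetilde R=CPC^\T+R,\qquad K=PC^\T\widetilde R^{-1},\\
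M=(F^\T\widetilde R^{-1}F)^{-1}F^\T\widetilde R^{-1},\qquad L=K+(I-KC)GM,
\end{gathered}
\end{equation}
and the new state and input error covariances are
\begin{align}
\rho_{k,x}(\Sigma)&=(I-LC)P(I-LC)^\T+LRL^\T,\label{rho}\\
\rho^d_{k,x}(\Sigma)&=(F^\T\widetilde R^{-1}F)^{-1}=M\widetilde RM^\T.\label{rhod}
\end{align}
These are the update maps of \cite{WKS}, where $L$ is written $\widetilde W_k$ and $I-LC=(I-KC)(I-GMC)$ is written $-\widetilde F_k$. For every $\Sigma$, (\ref{gains}) gives
\begin{equation}\label{unbiased}
MF=I,\qquad LF=G.
\end{equation}
We allow $n_d=0$, in which case $L=K$ and (\ref{rho}) is the Kalman update.

\subsection{Problem formulation}

Write $J=\log\det$. Given $x_0$, $\Sigma_0\succeq0$ and a horizon $N\ge1$, the planning problem is
\begin{equation}\label{problem}
\min_{(u_0,\dots,u_{N-1})\in\mathcal U^N}J(\Sigma_N)\quad\text{s.t.}\quad
x_k=f(x_{k-1},u_{k-1}),\quad \Sigma_k=\rho_{k,x_k}(\Sigma_{k-1}).
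\end{equation}

RVI has parameters $\epsilon,\delta\ge0$ and starts from $S_0=\{(x_0,\Sigma_0)\}$. At level $k$ it applies every control to every node of $S_{k-1}$, which produces a set $\widehat S_k$ of children $(x_k,\Sigma_k)$. Each child also records $\Sigma^d_{k-1}=\rho^d_{k,x_k}(\Sigma_{k-1})$, which plays no part in pruning. The children minimizing $J(\Sigma_k)$ are kept, and the others are examined in turn. A child $(x,\Sigma)$ is discarded if $\Sigma+\epsilon I$ dominates a convex combination of the covariances of nodes already kept within distance $\delta$ of $x$. The kept nodes form $S_k$. We need only two consequences of this rule.
\begin{itemize}
\item[(P1)] For each $(x,\Sigma)\in\widehat S_k$, some convex combination of the covariances of nodes of $S_k$ within distance $\delta$ of $x$ is $\preceq\Sigma+\epsilon I$. (For a kept node, take the node itself.)
\item[(P2)] The output $\Sigma_N^{\epsilon,\delta}$ minimizes $J$ among the covariances in $\widehat S_N$.
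\end{itemize}

\section{Suboptimality bounds for state and unknown input tracking}

The two assumptions of \cite{WKS}, which are adapted from \cite{Atanasov}, are in force throughout.

\begin{assumption}\label{as:motion}
There is $L_f\ge0$ with $\dX(f(x,u),f(x',u))\le L_f\dX(x,x')$ for all $x,x'\in\mathcal X$ and $u\in\mathcal U$.
\end{assumption}

\begin{assumption}\label{as:obs}
There is $L_m>0$ with the following property. If one control takes two nodes with a common covariance $\Sigma$ to sensor states $x,x'$ at time $k$, and $t=L_m\dX(x,x')$, then
\[
\rho_{k,x'}(\Sigma)\preceq(1+t)\rho_{k,x}(\Sigma)-tQ_{k-1}.
\]
\end{assumption}

In \cite{WKS} this inequality appears in the equivalent form $\rho_{k,x}(\Sigma)\succeq\gamma\rho_{k,x'}(\Sigma)+(1-\gamma)Q_{k-1}$, where $\gamma=(1+t)^{-1}$.

\subsection{Bounds for target state tracking}\label{sec:state}

Fix a reference control sequence $u_0^*,\dots,u_{N-1}^*$, and mark the quantities along its trajectory with a star. Freezing the gain in (\ref{rho}) at $L_k^*$ gives the affine, order preserving map
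\[
T_k(\Sigma)=\widetilde A_k\Sigma\widetilde A_k^\T+W_k,
\]
where $\widetilde A_k=(I-L_k^*C_k^*)A_{k-1}$ and
\begin{equation}\label{W}
W_k=(I-L_k^*C_k^*)Q_{k-1}(I-L_k^*C_k^*)^\T+L_k^*R_k^*L_k^{*\T}.
\end{equation}
Since $T_k(\Sigma_{k-1}^*)=\Sigma_k^*$, we have $W_k\preceq\Sigma_k^*$ and, for every scalar $c$,
\begin{equation}\label{ray}
T_k(c\Sigma_{k-1}^*)=\Sigma_k^*+(c-1)(\Sigma_k^*-W_k).
\end{equation}

\begin{lemma}\label{lem:frozen}
For $1\le k\le N$ we have $W_k\succ0$, and $\rho_{k,x_k^*}(\Sigma)\preceq T_k(\Sigma)$ for all $\Sigma\succeq0$.
\end{lemma}

We may therefore choose $\lambda>0$ and $\beta^*<\infty$ such that
\begin{equation}\label{const}
\lambda I\preceq W_k\preceq\Sigma_k^*\preceq\beta^*I,\qquad 1\le k\le N.
\end{equation}
Put $\theta=1-\lambda/\beta^*\in[0,1)$. As $W_k\succeq(\lambda/\beta^*)\Sigma_k^*$,
\begin{equation}\label{theta}
\Sigma_k^*-W_k\preceq\theta\,\Sigma_k^*.
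\end{equation}
By (\ref{ray}) and (\ref{theta}), one update shrinks a relative excess $c-1$ by the factor $\theta$. This takes the place of the derivative estimates in \cite{WKS}, \cite{Atanasov}.

To account for pruning, set $r_0=b_0=0$, $\zeta_0=1$, and
\[
r_k=L_fr_{k-1}+\delta,\qquad a_k=1+L_mL_fr_{k-1},\qquad
\zeta_k=a_k\zeta_{k-1},\qquad b_k=a_k\theta b_{k-1}+\lambda^{-1}.
\]
In closed form, with the convention $0^0=1$,
\[
\zeta_k=\prod_{\tau=1}^{k-1}\Big(1+\sum_{s=1}^{\tau}L_f^sL_m\delta\Big),\qquad
b_k=\frac1\lambda\sum_{\tau=1}^{k}\frac{\zeta_k}{\zeta_\tau}\theta^{k-\tau},
\]
so $\zeta_k$ is the same constant as in \cite{WKS}. Call a node $(x,\Sigma)\in S_k$ \emph{close} if $\dX(x,x_k^*)\le r_k$.

\begin{lemma}\label{lem:tree}
For $0\le k\le N$, some convex combination of the covariances of close nodes of $S_k$ is $\preceq(\zeta_k+\epsilon b_k)\Sigma_k^*$.
\end{lemma}

\begin{theorem}\label{thm:state}
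Let Assumptions \ref{as:motion} and \ref{as:obs} hold, and let the reference sequence solve (\ref{problem}). Let $\lambda>0$ and $\beta^*$ satisfy (\ref{const}) and $\lambda^{n_y}\le\det Q_{N-1}$. Then
\begin{equation}\label{main}
0\le J(\Sigma_N^{\epsilon,\delta})-J(\Sigma_N^*)\le
(\zeta_N-1)\big(J(\Sigma_N^*)-J(\lambda I)\big)
+\frac{\epsilon n_y}{\lambda}\sum_{\tau=1}^{N-1}\frac{\zeta_N}{\zeta_\tau}\theta^{N-\tau}.
\end{equation}
\end{theorem}

Call $\lambda$ \emph{admissible} if it meets these conditions. They do not restrict the system, since by Lemma~\ref{lem:frozen} every sufficiently small $\lambda>0$ is admissible. The constant used in \cite{WKS} is $\lQ$, the least eigenvalue over all $k$ of $\widetilde F_kQ_{k-1}\widetilde F_k^\T$, which is the first term of (\ref{W}).

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:state}, let $\eta_*=\beta^*/(\beta^*+\lambda)$. Then
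\begin{equation}\label{old}
0\le J(\Sigma_N^{\epsilon,\delta})-J(\Sigma_N^*)\le
(\zeta_N-1)\big(J(\Sigma_N^*)-J(\lambda I)\big)
+\epsilon\Big(\frac{n_y}{\lambda}+\frac{n_y\beta^*}{\lambda^2}
\sum_{\tau=1}^{N-1}\frac{\zeta_N}{\zeta_\tau}\eta_*^{N-\tau}\Big).
\end{equation}
The value $\lambda=\lQ$ is admissible whenever it is positive.
\end{corollary}

With $\lambda=\lQ$, (\ref{old}) is exactly \cite[Theorem~1]{WKS}. The freedom to choose $\lambda$ matters. By (\ref{unbiased}), $(I-LC)G=0$, so $\lQ=0$ whenever $n_d\ge1$. The bound of \cite{WKS} then has a meaning only as the limit $\lambda\downarrow0$, which is infinite for $\epsilon>0$. Corollary~\ref{cor} covers this limit and also gives a finite bound, because $W_k$ retains the contribution of the measurement noise.

\subsection{Bounds for unknown input tracking}\label{sec:input}

This subsection is not needed for Theorem~\ref{thm:state}. Let $n_d\ge1$, and freeze the gain in (\ref{rhod}) at the last step:
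\[
T^d(\Sigma)=M_N^*\big(C_N^*(A_{N-1}\Sigma A_{N-1}^\T+Q_{N-1})C_N^{*\T}+R_N^*\big)M_N^{*\T}.
\]
This map is affine and order preserving, and $T^d(\Sigma_{N-1}^*)=\Sigma_{N-1}^{d*}$. The identity in the next lemma transfers Assumption~\ref{as:obs} from the state to the input.

\begin{lemma}\label{lem:input}
For all $\Sigma\succeq0$ we have $\rho^d_{N,x_N^*}(\Sigma)\preceq T^d(\Sigma)$. Moreover,
\begin{equation}\label{link}
\rho^d_{k,x}(\Sigma)=B\big(P+\rho_{k,x}(\Sigma)\big)B^\T,
\end{equation}
where $B=(G^\T P^{-1}G)^{-1}G^\T P^{-1}$. Neither $B$ nor $P$ depends on $x$.
\end{lemma}

Lemma~\ref{lem:tree} holds for any reference sequence. We can thus apply it to the best sequence for input estimation, although the tree is pruned by state covariances.

\begin{theorem}\label{thm:input}
Let Assumptions \ref{as:motion} and \ref{as:obs} hold, let $n_d\ge1$, and let the reference sequence minimize $J(\Sigma_{N-1}^d)$ over $\mathcal U^N$. Let $\lambda>0$ and $\beta^*$ satisfy (\ref{const}), and let $\mu>0$ satisfy $\mu G_{N-1}G_{N-1}^\T\preceq Q_{N-1}$. If $\widehat\Sigma^d$ minimizes $J$ among the input covariances recorded in $\widehat S_N$, then
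\begin{equation}\label{maind}
0\le J(\widehat\Sigma^d)-J(\Sigma_{N-1}^{d*})\le
(\zeta_N-1)\big(J(\Sigma_{N-1}^{d*})-J(\mu I)\big)
+\frac{\epsilon n_d}{\lambda}\sum_{\tau=1}^{N-1}\frac{\zeta_N}{\zeta_\tau}\theta^{N-1-\tau}.
\end{equation}
\end{theorem}

For comparison, \cite[Theorem~2]{WKS} asserts that the input loss of RVI is at most
\begin{equation}\label{claimed}
(\zeta_N-1)\big(J(\Sigma_{N-1}^{d*})+J(\gamma^{d*}I)-J(\overline\lambda_H^{-1}I)\big)+\epsilon\Delta_N^d,
\end{equation}
where $0<\gamma^{d*}\le1$, $\overline\lambda_H$ is the largest eigenvalue of $F_N^\T R_N^{-1}F_N$, and $\Delta_N^d$ does not depend on $\epsilon$. The next section shows that both the constants and the choice of final node have to change.

\section{Illustrative Examples}\label{sec:ex}

Take a scalar target with $C=G=Q=1$, and let $\mathcal X=\mathbf R$, $R(x)=4+3|x|$, $N=2$ and $\epsilon=0$. Then $M=L=1$, so
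\[
\Sigma_k=4+3|x_k|\quad(k=1,2),\qquad \Sigma_1^d=A^2(4+3|x_1|)+5+3|x_2|.
\]
Assumption~\ref{as:obs} holds for all $\Sigma$ with $L_m=1$, because $1+|x'|\le(1+|x-x'|)(1+|x|)$. Since $\overline\lambda_H\le1/4$, the bound (\ref{claimed}) is at most $(\zeta_2-1)\log(\Sigma_1^{d*}/4)$. In each example one path is the unique optimum for both the state and the input cost, so there is no ambiguity in the meaning of $\Sigma_1^{d*}$.

\emph{Example 1: (\ref{claimed}) fails for every final node.} Let $A=0$, $f(x,u)=u-x$, $x_0=1$, $\mathcal U=\{2,3\}$ and $\delta=1$, so that $L_f=1$ and $\zeta_2=2$. The optimal path is $(x_1,x_2)=(2,0)$, with $\Sigma_1^{d*}=5$. RVI keeps $x_1=1$ and discards $x_1=2$. Every final node then has $x_2\in\{1,2\}$ and $\Sigma_1^d\ge8$. The input loss is at least $\log(8/5)$, whereas (\ref{claimed}) is at most $\log(5/4)$. The violation persists for small $A\ne0$, and for small $\epsilon>0$ whatever finite value is given to $\Delta_N^d$.

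Here Theorem~\ref{thm:input} with $\mu=1$ reads $\log(8/5)\le\log5$, and Theorem~\ref{thm:state} with $\lambda=1$ reads $\log(7/4)\le\log4$. The value $\lambda=4$ satisfies (\ref{const}) but makes the right side of (\ref{main}) zero, so the condition $\lambda^{n_y}\le\det Q_{N-1}$ cannot be omitted.

\emph{Example 2: the node returned by RVI does not satisfy (\ref{maind}).} Let $A=1$, $f(x,u)=u-2x$, $x_0=0$, $0<\delta<1/4$ and $\mathcal U=\{1,\,1+\delta,\,2+2\delta,\,4+5\delta\}$. The optimal path is $(1+\delta,0)$, with $\Sigma_1^{d*}=12+3\delta$. At the first level RVI discards only $x_1=1+\delta$. It returns the path $(2+2\delta,\delta)$, which has the smallest remaining $|x_2|$ and has $\Sigma_1^d=15+9\delta$. Its input loss exceeds $\log(5/4)$ for every such $\delta$. Yet $\zeta_2-1=2\delta$, so (\ref{claimed}) and the right side of (\ref{maind}) tend to zero with $\delta$.

\section{Conclusion and Discussions}

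Under the assumptions of \cite{WKS}, the state tracking guarantee for RVI follows from the optimality of the filter gain and a scalar recursion. Compared with (\ref{old}), the bound (\ref{main}) drops the term $\epsilon n_y/\lambda$ and a factor $\beta^*/\lambda$, and it has a smaller decay factor. The same recursion controls input tracking, provided the final node is chosen by its input covariance. We have not examined how sharp the dependence on $\delta$ is.

\section*{Appendix A: Proofs for main results}

\subsection*{A. Proofs for the lemmas in Section \ref{sec:state}}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
Since $Q_{k-1}\succ0$ and $R_k^*\succ0$, the equation $v^\T W_kv=0$ forces $v^\T L_k^*=0$ and $v^\T(I-L_k^*C_k^*)=0$, hence $v=0$.

Now form (\ref{gains}) at $x_k^*$ and $\Sigma$. For any gain $Z$, completing the square gives
\[
\Phi(Z):=(I-ZC)P(I-ZC)^\T+ZRZ^\T=P-K\widetilde RK^\T+(Z-K)\widetilde R(Z-K)^\T .
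\]
Let $E=L_k^*-L$. Both gains satisfy (\ref{unbiased}), so $EF=0$, and hence $E\widetilde RM^\T=EF(F^\T\widetilde R^{-1}F)^{-1}=0$. As $L-K=(I-KC)GM$, it follows that $E\widetilde R(L-K)^\T=0$. Therefore
\[
T_k(\Sigma)=\Phi(L+E)=\Phi(L)+E\widetilde RE^\T\succeq\Phi(L)=\rho_{k,x_k^*}(\Sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Let $(x,\Sigma)\in S_{k-1}$ be close, and let $(x',\Sigma')$ be its child under $u_{k-1}^*$. Assumption~\ref{as:motion} gives $\dX(x',x_k^*)\le L_fr_{k-1}$. Assumption~\ref{as:obs} and Lemma~\ref{lem:frozen} then give
\begin{equation}\label{child}
\Sigma'\preceq(1+t)T_k(\Sigma)-tQ_{k-1},\qquad t=L_m\dX(x',x_k^*)\in[0,a_k-1].
\end{equation}
In particular $\Sigma'\preceq a_kT_k(\Sigma)$. Nodes of $S_k$ within $\delta$ of $x'$ are close. So, by (P1), some convex combination of the covariances of close nodes of $S_k$ is $\preceq a_kT_k(\Sigma)+\epsilon I$.

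We now use induction on $k$. For $k=0$, take the root. Suppose that close nodes of $S_{k-1}$ satisfy $\sum_i\alpha_i\Sigma^i\preceq c\Sigma_{k-1}^*$, with convex weights $\alpha_i$ and $c=\zeta_{k-1}+\epsilon b_{k-1}\ge1$. Apply the previous paragraph to each of these nodes and average with the weights $\alpha_i$. Since $T_k$ is affine and order preserving, we obtain a convex combination $X$ of covariances of close nodes of $S_k$ with
\[
X\preceq a_kT_k(c\Sigma_{k-1}^*)+\epsilon I
\preceq\Big(a_k\big(1+\theta(c-1)\big)+\frac{\epsilon}{\lambda}\Big)\Sigma_k^*
\preceq(\zeta_k+\epsilon b_k)\Sigma_k^*.
\]
The second inequality uses (\ref{ray})--(\ref{theta}). The third uses $1+\theta(c-1)\le\zeta_{k-1}+\epsilon\theta b_{k-1}$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:state}}

\begin{proof}[Proof of Theorem \ref{thm:state}]
The lower bound holds because the output of RVI is feasible for (\ref{problem}). For the upper bound, put
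\[
\ell(X)=\operatorname{Tr}\big((\Sigma_N^*)^{-1}X\big)-n_y,\qquad
\Lambda=J(\Sigma_N^*)-J(\lambda I)\ge0.
\]
The function $\ell$ is affine and order preserving. Applying $\log s\le s-1$ to the eigenvalues of $(\Sigma_N^*)^{-1}X$ gives
\begin{equation}\label{tangent}
J(X)-J(\Sigma_N^*)\le\ell(X),\qquad X\succ0.
\end{equation}
Both $Q_{N-1}$ and $W_N$ have determinant at least $\lambda^{n_y}$, so (\ref{tangent}) yields $-\ell(Q_{N-1})\le\Lambda$ and $-\ell(W_N)\le\Lambda$. By (\ref{theta}), also $-\ell(W_N)\le n_y\theta$.

Let $c=\zeta_{N-1}+\epsilon b_{N-1}$. Some term of an average is no larger than the average. Hence Lemma~\ref{lem:tree} provides a close node $(x,\Sigma)\in S_{N-1}$ such that, using (\ref{ray}),
\[
\ell(T_N(\Sigma))\le\ell(T_N(c\Sigma_{N-1}^*))=-(c-1)\ell(W_N)
\le(\zeta_{N-1}-1)\Lambda+\epsilon b_{N-1}n_y\theta=:h.
\]
Its child under $u_{N-1}^*$ satisfies (\ref{child}). Since $h,\Lambda\ge0$,
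\[
\ell(\Sigma')\le(1+t)h+t\Lambda\le a_Nh+(a_N-1)\Lambda
=(\zeta_N-1)\Lambda+\epsilon n_ya_N\theta b_{N-1}.
\]
The last expression is the right side of (\ref{main}). By (P2) and (\ref{tangent}), $J(\Sigma_N^{\epsilon,\delta})-J(\Sigma_N^*)\le\ell(\Sigma')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $\theta\le\eta_*$ and $\beta^*/\lambda\ge1$, so (\ref{main}) implies (\ref{old}). Suppose $\lQ>0$. Then $W_k\succeq\lQ I$ by (\ref{W}). Also $n_d=0$, because $(I-LC)G=0$. Thus $L=K$ and $\det(I-LC)=\det(I-CK)=\det R/\det\widetilde R\in(0,1]$. It follows that $\lQ^{n_y}\le\det(\widetilde F_NQ_{N-1}\widetilde F_N^\T)\le\det Q_{N-1}$.
\end{proof}

\subsection*{C. Proofs for results in Section \ref{sec:input}}

\begin{proof}[Proof of Lemma \ref{lem:input}]
Form (\ref{gains}) at $x_N^*$ and $\Sigma$, and let $E=M_N^*-M$. By (\ref{unbiased}), $EF=0$, so $E\widetilde RM^\T=0$. Hence $T^d(\Sigma)=M\widetilde RM^\T+E\widetilde RE^\T\succeq\rho^d_{N,x_N^*}(\Sigma)$.

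For (\ref{link}), take any $k$ and $x$, and put $V=(G^\T P^{-1}G)^{-1}$. Then $BG=I$ and $BP=VG^\T$, so $BPB^\T=BPC^\T M^\T=V$. Also $BK=VF^\T\widetilde R^{-1}$, which gives $BKFM=BK$ and hence $BL=BK+M-BKFM=M$. Therefore
\[
B\rho_{k,x}(\Sigma)B^\T=(B-MC)P(B-MC)^\T+MRM^\T=M\widetilde RM^\T-V
=\rho^d_{k,x}(\Sigma)-BPB^\T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:input}]
The lower bound again follows from feasibility. Write $D=\Sigma_{N-1}^{d*}$, and now put $\ell(X)=\operatorname{Tr}(D^{-1}X)-n_d$ and $\Lambda=J(D)-J(\mu I)$. As in (\ref{tangent}), $J(X)-J(D)\le\ell(X)$ for $X\succ0$. The choice of $\mu$ and (\ref{unbiased}) give $D\succeq T^d(0)\succeq\mu I$. Hence $\Lambda\ge0$ and
\[
-\ell(T^d(0))\le-\ell(\mu I)\le\min\{\Lambda,n_d\}.
\]
With $c=\zeta_{N-1}+\epsilon b_{N-1}$, Lemma~\ref{lem:tree} provides a close node $(x,\Sigma)\in S_{N-1}$ such that
\[
\ell(T^d(\Sigma))\le\ell(T^d(c\Sigma_{N-1}^*))=-(c-1)\ell(T^d(0))
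\le(\zeta_{N-1}-1)\Lambda+\epsilon b_{N-1}n_d=:h.
\]
Let $D'$ be the input covariance of its child under $u_{N-1}^*$, and let $t$ be as in (\ref{child}). Assumption~\ref{as:obs} and Lemma~\ref{lem:input} give
\[
D'\preceq(1+t)\rho^d_{N,x_N^*}(\Sigma)-tB(P+Q_{N-1})B^\T\preceq(1+t)T^d(\Sigma)-t\mu I,
\]
where $BQ_{N-1}B^\T\succeq\mu I$ because $BG_{N-1}=I$. Consequently
\[
J(\widehat\Sigma^d)-J(D)\le\ell(D')\le a_Nh+(a_N-1)\Lambda
=(\zeta_N-1)\Lambda+\epsilon n_da_Nb_{N-1},
\]
which is (\ref{maind}).
\end{proof}

\end{document}
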